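\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Ex}{Example}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}

\begin{document}

\title{Conditional Probability Spaces, Ladders, and the Limits of Agreement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang and Brandenburger (2026) prove an Agreement Theorem for conditional probability spaces on a finite state space, assuming certainty reflection, $1$-closedness, and local consistency. They leave open the need for reflection and the infinite case. We work on an arbitrary measurable space, with conditioning families that are closed under countable unions and nonempty finite intersections and give each state a smallest conditioning event, its atom. We prove agreement under three conditions: a continuity property, automatic when there are countably many atoms; a consistency property, equivalent to local consistency under $1$-closedness; and the absence of certain \emph{ladders}, or infinite descending sequences of triples of incomparable atoms. It follows that either reflection or finiteness can be deleted from the earlier theorem, though not both. Given continuity and consistency, an agent's conditioning family guarantees agreement with every ladder-free partner exactly when it has no ladder. Under the same two conditions, if at most $w\ge2$ pairwise incomparable atoms of either agent share a state, then commonly certain probabilities differ by at most $1-2/w$. This bound is attained.
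\end{abstract}

\section{Introduction}\label{sec:1}

R\'enyi (1955) took conditional probability as a primitive. His conditional probability space (CPS) attaches a probability measure to each member of a family of conditioning events and links these measures by a chain rule. Since it describes beliefs even after an event of probability zero, the CPS has become a standard tool in game theory (Myerson, 1986; Battigalli and Siniscalchi, 1999).

Our subject is the Agreement Theorem of Aumann (1976), by which agents with a common prior and partitional information cannot have commonly known but unequal posteriors. Nielsen (1984) and Brandenburger and Dekel (1987) treat general probability spaces and null events. Tsakas (2018) gives versions for conditional probability systems, and Bach and Perea (2013) and Bach and Cabessa (2023) study lexicographic beliefs. Geanakoplos (1989) and Samet (1990) show, under finiteness conditions, that partitions can be replaced by reflexive and transitive information structures. Samet (1992) shows that agreement can fail when such structures are infinite.

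Our starting point is the theorem of Yang and Brandenburger (2026), henceforth YB. It rules out common certainty of disagreement between two agents who each hold a CPS, under four assumptions. The state space is finite. Each agent is certain of his or her own probabilities (certainty reflection). Every probability-$1$ subevent of a conditioning event is a conditioning event ($1$-closedness). Finally, the agents' probabilities coincide on the smallest shared conditioning event containing the true state (local consistency). YB ask whether reflection is needed (their Section 5.3) and whether the theorem extends to infinite spaces (their Section 5.4).

We answer both questions through a theorem that assumes neither finiteness, nor reflection, nor $1$-closedness. Throughout, conditioning families are closed under countable unions and nonempty finite intersections, and each state lies in a smallest conditioning event, called an atom. We use three conditions. \emph{Smoothness} says that any union of conditioning events is a conditioning event and is exhausted, in probability, by countably many of its terms. \emph{Certainty consistency} says, locally, that the agents hold the same probabilities whenever each is certain of the event on which the other conditions. The third condition concerns \emph{ladders}. A ladder is an infinite sequence of triples of incomparable atoms, with every atom of a triple inside every atom of the preceding triple. It is \emph{active} if the agent's probabilities neglect neither the lower atoms nor the differences within a triple.

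The main result (Theorem \ref{thm:main}) reads: \textit{Let Alice and Bob have smooth CPSs with no active ladder, and let certainty consistency hold at a state. If their probabilities for an event are common certainty at that state, then these probabilities are equal.}

The hypotheses of YB imply ours. In particular, finiteness and reflection each exclude active ladders, and we deduce that their theorem needs only one of the two (Theorem \ref{thm:closed}).

Two further results show that ladders are the right obstruction. Both assume smoothness and certainty consistency. Every conditioning family that is closed under unions and has a ladder supports common certainty of disagreement with an uninformed partner. This yields an exact description of the families that guarantee agreement (Theorem \ref{thm:exact}). When ladders are allowed, suppose that at most $w_i\ge2$ pairwise incomparable atoms of agent $i$ share a state. Then commonly certain odds differ by a factor of at most $(w_A-1)(w_B-1)$, and this factor is attained (Theorem \ref{thm:bound}). The bounds of Monderer and Samet (1989), Pacuit and Yang (2025), and Pawlowitsch, Schrott, and Toneian (2026) measure a departure from common knowledge. Ours keeps common certainty exact and measures a departure from partitions.

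The main technical step is an averaging argument. Samet (1990) and YB average over overlapping atoms by induction, which requires minimal atoms to start from. We instead cover an event by atoms, cover the region that was counted most often, and repeat with alternating signs. When no three incomparable atoms overlap, the resulting series averages to the indicator of the event. An exhaustion argument then converts any failure of averaging into a ladder.

Section \ref{sec:2} sets out the model and an example of disagreement. Section \ref{sec:3} proves the main result. Section \ref{sec:4} treats $1$-closed CPSs, and Section \ref{sec:5} gives the characterization and the bound. Section \ref{sec:6} discusses knowledge and the remaining hypotheses. Two constructions are deferred to the Appendix.

\section{Framework}\label{sec:2}

Let $(\Omega,\mathcal F)$ be any measurable space. Members of $\mathcal F$ are called events, and all measures are countably additive.

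\begin{Def}
A \textbf{conditional probability space} (\textbf{CPS}) $(\cG,p)$ consists of a family $\cG$ of nonempty events and a probability measure $p_G$ on $\mathcal F$ for each $G\in\cG$, such that:
\begin{enumerate}[label=(\roman*)]
\item $p_G(G)=1$;
\item $p_G(E)=p_G(F)\,p_F(E)$ whenever $E\in\mathcal F$, $F,G\in\cG$, and $E\subseteq F\subseteq G$.
\end{enumerate}
\end{Def}

We use the two conditions in the combined form
\begin{equation}\label{eq:chain}
p_G(E\cap F)=p_G(F)\,p_F(E)\qquad\text{for }E\in\mathcal F\text{ and }F\subseteq G\text{ in }\cG.
\end{equation}

Alice and Bob have CPSs $(\cG_A,p^A)$ and $(\cG_B,p^B)$. Our \textbf{standing assumptions} are that each $\cG_i$ is closed under countable unions and nonempty finite intersections, and that every state $\omega$ lies in a smallest member $m_i(\omega)$ of $\cG_i$, its \textbf{atom}. For finite $\Omega$ with $\mathcal F=2^\Omega$, these are the assumptions of YB. Each conditioning event is the union of the atoms it contains. Distinct atoms may overlap. Two atoms are \textbf{incomparable} if neither contains the other.

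For a probability measure $\pi$ and an arbitrary set $X\subseteq\Omega$, we write $\pi(X)=1$ if $X$ contains an event of probability $1$. Such sets are closed under countable intersections. With this convention, beliefs need not depend measurably on the state.

\begin{Def}
Agent $i$ is \textbf{certain of} $X$ at $\omega$ if $p^i_{m_i(\omega)}(X)=1$. The set of such states $\omega$ is denoted $C_i(X)$.
\end{Def}

Given an event $E$ and numbers $q_A,q_B\in[0,1]$, we follow YB and put
\begin{gather}
A^0=\{\omega:p^A_{m_A(\omega)}(E)=q_A\},\qquad B^0=\{\omega:p^B_{m_B(\omega)}(E)=q_B\},\\
A^{n+1}=A^n\cap C_A(B^n),\qquad B^{n+1}=B^n\cap C_B(A^n),\qquad C^\infty=\bigcap_{n\ge0}(A^n\cap B^n).\label{eq:rec}
\end{gather}

\begin{Def}
The probabilities $q_A$ and $q_B$ for $E$ are \textbf{common certainty at} $\omega$ if $\omega\in C^\infty$.
\end{Def}

We record the three conditions of YB. Write $m(\omega)$ for the smallest member of $\cG_A\cap\cG_B$ containing $\omega$, when there is one.

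\begin{Def}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Agent $i$ satisfies \textbf{certainty reflection} if, for all $\omega\in\Omega$ and $F\in\mathcal F$, the agent is certain at $\omega$ of the set $\{x:p^i_{m_i(x)}(F)=p^i_{m_i(\omega)}(F)\}$.
\item A CPS $(\cG,p)$ is \textbf{$1$-closed} if every event $F$ with $F\subseteq G$ and $p_G(F)=1$ for some $G\in\cG$ belongs to $\cG$.
\item \textbf{Local consistency} holds at $\omega$ if $p^A_{m(\omega)}=p^B_{m(\omega)}$.
\end{enumerate}
\end{Def}

The next condition takes the place of (ii) and (iii).

\begin{Def}\label{def:cc}
\textbf{Certainty consistency} holds at $\omega$ if there is $W\in\cG_A\cap\cG_B$ containing $\omega$ with the following property. For all $G\in\cG_A$ and $H\in\cG_B$ that contain $\omega$ and are contained in $W$,
\begin{equation}
p^A_G(H)=p^B_H(G)=1\quad\text{implies}\quad p^A_G=p^B_H.
\end{equation}
\end{Def}

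This is a two-agent form of a familiar property of conditional probability. In a single CPS that is closed under nonempty intersections, $p_G(H)=p_H(G)=1$ gives $p_G=p_{G\cap H}=p_H$ by Equation \ref{eq:chain}. So the condition holds whenever the agents' CPSs are restrictions of one such CPS. It does not require a common prior, since it concerns only events inside $W$. Lemma \ref{lem:meet} will show that, for $1$-closed CPSs, it is equivalent to local consistency.

Consistency alone does not give agreement on an infinite space. That agreement can fail there is due to Samet (1992), and the ordered set below is essentially that of Siegrist (2008, Example 1). We claim no novelty for the example, but we need its formulas later.

\begin{Ex}\label{ex:ladder}
Fix an integer $w\ge3$. Let $\Omega=L_w=\{0,1,2,\dots\}\times\{1,\dots,w\}$, with all subsets as events, and set
\begin{equation}
M_{n,j}=\{(n,j)\}\cup\{(n',j'):n'>n\}.
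\end{equation}
Let $\cG_A$ consist of the nonempty unions of these sets, so that $m_A(n,j)=M_{n,j}$, and let $\cG_B=\{\Omega\}$. Both agents condition the probability $\pi_w$ that gives $(n,j)$ mass proportional to $t^n$, where $t=1/(w-1)$. Both consistency conditions hold everywhere. Both CPSs are $1$-closed, because $\pi_w$ has full support.

Let $E_w$ be the event that $n$ is even. Since
\begin{equation}
(-t)^n+w\sum_{k>n}(-t)^k=(-t)^n\Bigl(1-\frac{wt}{1+t}\Bigr)=0,
\end{equation}
the even and odd parts of each $M_{n,j}$ have equal mass. Thus
\begin{equation}\label{eq:half}
\pi_w(E_w\mid M_{n,j})=\frac12\ \text{ for all }(n,j),\qquad\text{while}\qquad \pi_w(E_w)=\frac1{1+t}=1-\frac1w.
\end{equation}
The probabilities $q_A=1/2$ and $q_B=1-1/w$ for $E_w$ are common certainty at every state.
\end{Ex}

Alice's atoms here descend forever through levels of at least three incomparable sets. We show next that, given consistency and a continuity property, every example of disagreement contains this pattern.

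\section{Main Result}\label{sec:3}

\begin{Def}
A CPS $(\cG,p)$ is \textbf{smooth} if, for every nonempty $\mathcal H\subseteq\cG$, the union $U=\bigcup\mathcal H$ belongs to $\cG$, and $p_U(\bigcup\mathcal H_0)=1$ for some countable $\mathcal H_0\subseteq\mathcal H$.
\end{Def}

This adapts $\tau$-additivity from topological measure theory, with conditioning events in the role of open sets.

\begin{Def}
A \textbf{ladder} in $\cG$ is an infinite sequence $\cR_0,\cR_1,\dots$ of \textbf{rungs}, each consisting of three pairwise incomparable atoms, such that every member of $\cR_{n+1}$ is contained in every member of $\cR_n$. The ladder is \textbf{active} in $(\cG,p)$ if, for every $n$:
\begin{enumerate}[label=(\roman*)]
\item $p_M(M')<1$ for all distinct $M,M'\in\cR_n$;
\item $p_M(M')>0$ for all $M\in\cR_n$ and $M'\in\cR_{n+1}$.
\end{enumerate}
\end{Def}

Our first lemma relates these notions to the assumptions of YB.

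\begin{lemma}\label{lem:auto}
A CPS with countably many atoms is smooth. A CPS that has finitely many atoms, or that satisfies certainty reflection, has no active ladder.
\end{lemma}

\begin{proof}
Suppose there are countably many atoms, and let $\mathcal H\subseteq\cG$ be nonempty. For each atom that lies inside a member of $\mathcal H$, choose one such member. The chosen members form a countable family with the same union as $\mathcal H$. This proves smoothness.

Now take a ladder, distinct $M,M''\in\cR_n$, and $M'\in\cR_{n+1}$. Then $M'\subseteq M\cap M''\subsetneq M$. A ladder therefore contains an infinite strictly decreasing sequence of atoms. If the ladder is active, then $q=p_M(M')$ satisfies $0<q\le p_M(M'')<1$. At each $y\in M'$ we have $m(y)\subseteq M'$, so the agent gives $M'$ probability $1$. Hence the set of states at which $M'$ gets probability $q$ is disjoint from $M'$. Since $p_M(M')>0$, the agent is not certain of this set at a state whose atom is $M$, and reflection fails.
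\end{proof}

The next lemma passes from common certainty to a single measure shared by the agents. It needs no reflection because it does not ask $C^\infty$ to be a conditioning event.

\begin{lemma}\label{lem:common}
Suppose both CPSs are smooth, $\omega\in C^\infty$, and certainty consistency holds at $\omega$. Then there are $G\in\cG_A$, $H\in\cG_B$, and a probability measure $\pi$ such that
\begin{equation}
\pi=p^A_G=p^B_H\qquad\text{and}\qquad\pi(A^0)=\pi(B^0)=1.
\end{equation}
\end{lemma}

\begin{proof}
Take $W$ from Definition \ref{def:cc} and set
\begin{equation}
X=W\cap\bigcap_nA^n,\qquad Y=W\cap\bigcap_nB^n,\qquad G=\bigcup_{x\in X}m_A(x),\qquad H=\bigcup_{y\in Y}m_B(y).
\end{equation}
Then $\omega\in X\subseteq G\subseteq W$ and $\omega\in Y\subseteq H\subseteq W$. Smoothness gives $G\in\cG_A$ and $H\in\cG_B$.

At each $x\in X$, Alice is certain of $W$ and of every $B^n$, and hence of $Y$. By smoothness, there are countably many $x_k\in X$ with $p^A_G(\bigcup_km_A(x_k))=1$. Choose events $Y_k\subseteq Y$ with $p^A_{m_A(x_k)}(Y_k)=1$. Equation \ref{eq:chain} gives $p^A_G(m_A(x_k)\setminus Y_k)=0$ for every $k$, so $p^A_G(Y)=1$. By symmetry, $p^B_H(X)=1$.

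In particular, $p^A_G(H)=p^B_H(G)=1$, and certainty consistency yields $p^A_G=p^B_H$. This measure gives probability $1$ to both $X\subseteq A^0$ and $Y\subseteq B^0$.
\end{proof}

It remains to compare $\pi(E)$ with each $q_i$. This is a one-agent problem, and we isolate the structure it involves.

\begin{Def}
An \textbf{averaging system} $(\rho,h,\cO,\cM)$ consists of a finite measure $\rho$, a bounded measurable function $h$, and families $\cM\subseteq\cO\subseteq\mathcal F$, such that:
\begin{enumerate}[label=(\alph*)]
\item $\cO$ contains $\emptyset$ and is closed under countable unions and pairwise intersections;
\item for each $V\in\cO$ and $\varepsilon>0$, there is a finite, possibly empty, family $\cM'\subseteq\cM$ of subsets of $V$ with $\rho(V\setminus\bigcup\cM')<\varepsilon$;
\item $\int_Mh\,d\rho=0$ for every $M\in\cM$.
\end{enumerate}
A \textbf{$k$-cluster} is a set of $k$ members of $\cM$ whose intersection has positive measure, and such that $\rho(M\setminus M')>0$ for any two distinct members $M,M'$.
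\end{Def}

\begin{lemma}\label{lem:system}
Let $(\cG,p)$ be smooth, $G\in\cG$, and $\pi=p_G$. Suppose $\pi(X)=1$ and $p_{m(x)}(E)=q$ for all $x\in X$. Then $(\pi,\mathbf 1_E-q,\cO,\cM)$ is an averaging system, where
\begin{equation}
\cO=\{\emptyset\}\cup\{V\in\cG:V\subseteq G\},\qquad\cM=\{m(x):x\in X\cap G\}.
\end{equation}
\end{lemma}

\begin{proof}
Property (a) follows from the standing assumptions. Property (c) is the identity $\pi(E\cap M)=q\,\pi(M)$ from Equation \ref{eq:chain}. For (b), fix $V\in\cO$. If $X\cap V=\emptyset$, then $\pi(V)=0$ and the empty family suffices. Otherwise let $U=\bigcup_{x\in X\cap V}m(x)$, a member of $\cG$ contained in $V$. The event $V\setminus U$ misses $X$, so it is $\pi$-null. By smoothness, countably many of these atoms cover $U$ up to a $p_U$-null event, which is $\pi$-null by Equation \ref{eq:chain}. Finitely many of them leave less than $\varepsilon$ of $V$ uncovered.
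\end{proof}

The following lemma is the alternating-cover argument. As usual, $h^+$ and $h^-$ are the positive and negative parts of $h$.

\begin{lemma}\label{lem:cover}
Let $w\ge2$ be an integer. If an averaging system has no $(w+1)$-cluster, then every $V\in\cO$ satisfies
\begin{equation}\label{eq:cover}
\int_Vh^+d\rho\le(w-1)\int_Vh^-d\rho\qquad\text{and}\qquad\int_Vh^-d\rho\le(w-1)\int_Vh^+d\rho.
\end{equation}
In particular, if there is no $3$-cluster, then $\int_Vh\,d\rho=0$ for every $V\in\cO$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and let $V_0=V$. Given $V_n\in\cO$, choose a finite family $\cM_n\subseteq\cM$ of subsets of $V_n$, with as few members as possible, such that $D_n=V_n\setminus\bigcup\cM_n$ has measure less than $\varepsilon2^{-n-1}$. Put
\begin{equation}
N_n=\sum_{M\in\cM_n}\mathbf 1_M,\qquad V_{n+1}=\{x:N_n(x)\ge w\}.
\end{equation}
The set $V_{n+1}$ is a finite union of $w$-fold intersections of members of $\cM_n$. So $V_{n+1}\in\cO$ and $V_{n+1}\subseteq V_n$. Let $D=\bigcup_nD_n$, so that $D\subseteq V$ and $\rho(D)<\varepsilon$.

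If distinct $M,M'\in\cM_n$ had $\rho(M\setminus M')=0$, we could delete $M$, contrary to minimality. Since there is no $(w+1)$-cluster, any $w+1$ members of $\cM_n$ must therefore have a null intersection. Outside a single null set, which we now ignore, $N_n\le w$ for all $n$.

Consider the alternating sums $g_n=\sum_{j=0}^n(-1)^jN_j$. They vanish outside $V$, and $\int g_nh\,d\rho=0$ by (c). For $x\in V$ there are two cases.
\begin{itemize}
\item Suppose $x\in V_k\setminus V_{k+1}$. Then $N_j(x)=w$ for $j<k$, $N_k(x)\le w-1$, and $N_j(x)=0$ for $j>k$. For $n<k$ we have $g_n(x)\in\{0,w\}$. For $n\ge k$, the value $g_n(x)$ is $N_k(x)$ if $k$ is even and $w-N_k(x)$ if $k$ is odd. If $x\notin D$, then $N_k(x)\ge1$, and this value lies in $[1,w-1]$.
\item Suppose $x\in\bigcap_kV_k$. Then $g_n(x)$ alternates between $w$ and $0$. Two consecutive terms average to $w/2$, which lies in $[1,w-1]$.
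\end{itemize}
Hence $0\le g_n\le w$, and $(g_n+g_{n+1})/2$ converges to a function $g$ that vanishes outside $V$, takes values in $[0,w]$, and takes values in $[1,w-1]$ on $V\setminus D$. By dominated convergence, $\int gh\,d\rho=0$. Therefore
\begin{equation}
\int_{V\setminus D}h^+d\rho\le\int gh^+d\rho=\int gh^-d\rho\le(w-1)\int_Vh^-d\rho+\int_Dh^-d\rho.
\end{equation}
So the first inequality in Equation \ref{eq:cover} holds up to an error $\int_D|h|\,d\rho\le\varepsilon\sup|h|$. Let $\varepsilon\to0$. The second inequality follows on replacing $h$ with $-h$.
\end{proof}

Thus a failure of averaging forces one $3$-cluster. We now show that it forces an infinite descending sequence of them.

\begin{lemma}\label{lem:descent}
Suppose that, in an averaging system, $\int_{U_0}h\,d\rho\ne0$ for some $U_0\in\cO$. Then there are $3$-clusters $\cR_0,\cR_1,\dots$ such that every member of $\cR_{n+1}$ is contained in every member of $\cR_n$.
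\end{lemma}

\begin{proof}
Write $\nu(F)=\int_Fh\,d\rho$ and define
\begin{equation}
\cZ=\{Z\in\cO:\nu(V)=0\text{ for every }V\in\cO\text{ with }V\subseteq Z\}.
\end{equation}
This family contains $\emptyset$. If $Z_1,Z_2\in\cZ$ and $V\in\cO$ lies in $Z_1\cup Z_2$, then
\begin{equation}
\nu(V)=\nu(V\cap Z_1)+\nu(V\cap Z_2)-\nu(V\cap Z_1\cap Z_2)=0.
\end{equation}
(This is the inclusion-exclusion step of YB's Lemma 6.) So $\cZ$ is closed under finite unions. By continuity of $\nu$ along increasing sequences, it is closed under countable unions. Taking the union of a sequence whose measures approach the supremum, we obtain $Z\in\cZ$ of maximal $\rho$-measure.

Let $\rho'(F)=\rho(F\setminus Z)$. For every $V\in\cO$,
\begin{equation}\label{eq:remove}
\int_Vh\,d\rho'=\nu(V)-\nu(V\cap Z)=\nu(V).
\end{equation}
Fix $U\in\cO$ with $\rho'(U)>0$, and let $\cO_U$ and $\cM_U$ consist of the members of $\cO$ and $\cM$ contained in $U$. Then $(\rho',h,\cO_U,\cM_U)$ is an averaging system: (a) is clear, (b) holds since $\rho'\le\rho$, and (c) holds by Equation \ref{eq:remove}. We claim that it has a $3$-cluster. If not, Lemma \ref{lem:cover} and Equation \ref{eq:remove} give $U\in\cZ$. Then $U\cup Z\in\cZ$ has measure $\rho(Z)+\rho'(U)>\rho(Z)$, a contradiction.

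Since $\nu(U_0)\ne0$, Equation \ref{eq:remove} gives $\rho'(U_0)>0$. Given $U_n\in\cO$ with $\rho'(U_n)>0$, the claim provides a $3$-cluster $\cR_n$ for $\rho'$ whose members lie in $U_n$. Its intersection $U_{n+1}$ belongs to $\cO$ and has positive $\rho'$-measure, so the construction continues. Each $\cR_n$ is also a $3$-cluster for $\rho$, because $\rho\ge\rho'$.
\end{proof}

We can now prove the Agreement Theorem.

\begin{theorem}\label{thm:main}
Let $(\cG_A,p^A)$ and $(\cG_B,p^B)$ be smooth CPSs with no active ladder, on any measurable space. Suppose certainty consistency holds at $\omega$. If the probabilities $q_A$ and $q_B$ for an event $E$ are common certainty at $\omega$, then $q_A=q_B$.
\end{theorem}

\begin{proof}
Take $G$, $H$, and $\pi$ from Lemma \ref{lem:common}, and suppose $\pi(E)\ne q_A$. Apply Lemma \ref{lem:system} to Alice with $X=A^0$. In the resulting system, $\int_Gh\,d\pi=\pi(E)-q_A\ne0$. Lemma \ref{lem:descent} gives a descending sequence of $3$-clusters $\cR_n$ of Alice's atoms, which is a ladder.

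Every atom $M$ in this ladder has $\pi(M)>0$, so $p^A_M=\pi(\,\cdot\mid M)$ by Equation \ref{eq:chain}. For distinct $M,M'\in\cR_n$, we have $\pi(M\setminus M')>0$, and so $p^A_M(M')<1$. For $M\in\cR_n$ and $M'\in\cR_{n+1}$, we have $p^A_M(M')=\pi(M')/\pi(M)>0$. The ladder is active, contrary to assumption. Hence $q_A=\pi(E)$. The same reasoning for Bob, with $H$ and $B^0$, gives $q_B=\pi(E)$.
\end{proof}

In the next example, the theorem applies although there is a continuum of atoms and both reflection and $1$-closedness fail.

\begin{Ex}
Let $\Omega=[0,1]\times\{0,1\}$ with its Borel sets, and let $\lambda$ be the product of Lebesgue measure and a fair coin. Alice conditions on the sets $I\times\{0,1\}$, where $I$ is a subinterval containing $0$. Bob does the same with subintervals containing $1$. Both condition $\lambda$ on events of positive measure. On the two remaining events they hold the point masses
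\begin{equation}
p^A_{\{0\}\times\{0,1\}}=\delta_{(0,1)},\qquad p^B_{\{1\}\times\{0,1\}}=\delta_{(1,0)}.
\end{equation}
Every union of one agent's intervals is a countable subunion, so the CPSs are smooth. Each agent's atoms form a chain, so there is no ladder. At a state $(s,c)$ with $0<s<1$, all conditioning events containing the state have positive measure, and certainty consistency holds with $W=\Omega$.

Neither CPS is $1$-closed, since $\Omega$ with one state removed is not a conditioning event. Alice gives $[0,1/2]\times\{0,1\}$ probability $1/2$ only when $s=1$, so she violates reflection. Bob violates it symmetrically.

For $E=[0,1]\times\{1\}$ and $q_A=q_B=1/2$, we get $A^n=\{s>0\}$ and $B^n=\{s<1\}$ for all $n$. Thus $C^\infty=(0,1)\times\{0,1\}$. This set is a conditioning event for neither agent.
\end{Ex}

\section{1-Closed CPSs}\label{sec:4}

For $1$-closed CPSs, smoothness need not be assumed. The reason is that $1$-closedness makes the relevant part of the model countable. Call two states equivalent if they belong to the same events, and call the equivalence classes simply \textbf{classes}. The class of a state is the intersection of all events containing it. Equivalent states have the same atoms. When singletons are measurable, the classes are the singletons.

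\begin{lemma}\label{lem:classes}
Let $(\cG,p)$ be $1$-closed, and let $M$ be the atom of $x$. Every class in $M$ other than the class of $x$ is an event of positive $p_M$-probability. In particular, $M$ is a union of countably many classes.
\end{lemma}

\begin{proof}
We begin as in YB's Lemma 1. If an event $N\subseteq M\setminus\{x\}$ has $p_M(N)=0$, then $M\setminus N$ belongs to $\cG$ and contains $x$. Minimality of $M$ gives $N=\emptyset$.

Let $y\in M$ be inequivalent to $x$. The events $F$ with $y\in F\subseteq M\setminus\{x\}$ form a nonempty family closed under countable intersections. So one of them, $F_y$, has least $p_M$-probability. This probability is positive by the first paragraph. For any event $F$ containing $y$, minimality gives $p_M(F_y\setminus F)=0$, and hence $F_y\subseteq F$, again by the first paragraph. So $F_y$ is the class of $y$. Finally, a disjoint family of events of positive probability is countable.
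\end{proof}

\begin{lemma}\label{lem:meet}
Suppose both CPSs are $1$-closed, and fix $\omega$. Then $m(\omega)$ exists and contains only countably many atoms of each agent. Local consistency holds at $\omega$ if and only if certainty consistency does, and in that case one may take $W=m(\omega)$.
\end{lemma}

\begin{proof}
Define
\begin{equation}
W_0=\{\omega\},\qquad W_{n+1}=\bigcup_{x\in W_n}\bigl(m_A(x)\cup m_B(x)\bigr),\qquad W=\bigcup_nW_n.
\end{equation}
By Lemma \ref{lem:classes} and induction, $W$ meets only countably many classes. It therefore contains only countably many atoms of each agent. Since $W=\bigcup_{x\in W}m_i(x)$ for $i=A,B$, it belongs to $\cG_A\cap\cG_B$. Every member of $\cG_A\cap\cG_B$ that contains $\omega$ contains each $W_n$. Thus $W=m(\omega)$.

Let $G\in\cG_A$ and $H\in\cG_B$ be subsets of $W$ containing $\omega$, with $p^A_G(H)=p^B_H(G)=1$. By $1$-closedness, $G\cap H$ belongs to both families. It contains $\omega$, so $G=H=W$. Hence local consistency implies certainty consistency. For the converse, take $G=H=m(\omega)$ in Definition \ref{def:cc}.
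\end{proof}

\begin{theorem}\label{thm:closed}
Suppose both CPSs are $1$-closed and have no active ladder. If local consistency holds at $\omega$ and the probabilities $q_A$ and $q_B$ for $E$ are common certainty at $\omega$, then $q_A=q_B$. The condition on ladders is automatic in each of these cases:
\begin{enumerate}[label=(\roman*)]
\item $\Omega$ is finite, whether or not certainty reflection holds;
\item both agents satisfy certainty reflection, and $(\Omega,\mathcal F)$ is arbitrary.
\end{enumerate}
\end{theorem}

\begin{proof}
Restrict the model to $W=m(\omega)$, keeping the events and conditioning events contained in $W$. The atoms and beliefs at states of $W$ are unchanged, and these beliefs are concentrated on $W$. By induction, the recursion in the restricted model produces $A^n\cap W$ and $B^n\cap W$, so common certainty still holds at $\omega$. Restriction creates no active ladder. By Lemmas \ref{lem:meet} and \ref{lem:auto}, the restricted CPSs are smooth and certainty consistent at $\omega$. Apply Theorem \ref{thm:main}. Cases (i) and (ii) follow from Lemma \ref{lem:auto}.
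\end{proof}

Theorem 1 of YB is the intersection of cases (i) and (ii). Example \ref{ex:ladder} shows that finiteness and reflection cannot both be deleted without a substitute.

\section{Ladders and Disagreement}\label{sec:5}

Whether a conditioning family has a ladder depends only on how its atoms are ordered by inclusion. This property decides whether the family guarantees agreement.

\begin{theorem}\label{thm:exact}
Let $\cG_A$ be a conditioning family closed under arbitrary unions. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\cG_A$ has no ladder;
\item for every smooth CPS $(\cG_A,p^A)$ and every smooth CPS $(\cG_B,p^B)$ with no active ladder, probabilities that are common certainty at a state where certainty consistency holds are equal.
\end{enumerate}
If (i) fails, then (ii) fails with $\cG_B=\{\Omega\}$, $p^A_\Omega=p^B_\Omega$, $q_A=1/2$, and $q_B=2/3$.
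\end{theorem}

That (i) implies (ii) follows from Theorem \ref{thm:main}. The converse is proved in the Appendix, by placing the measure of Example \ref{ex:ladder} on the given ladder. Statement (ii) ranges over all smooth CPSs, including those with null states. A particular CPS on a family with a ladder may well produce no disagreement.

We turn to the size of the disagreement that ladders permit.

\begin{Def}
A conditioning family has \textbf{overlap at most} $w$ if no $w+1$ pairwise incomparable atoms have a state in common.
\end{Def}

\begin{theorem}\label{thm:bound}
Let $w_A,w_B\ge2$ be integers and put $K=(w_A-1)(w_B-1)$.
\begin{enumerate}[label=(\roman*)]
\item Suppose both CPSs are smooth and each $\cG_i$ has overlap at most $w_i$. If certainty consistency holds at some $\omega\in C^\infty$, then
\begin{equation}\label{eq:odds}
q_A(1-q_B)\le K\,q_B(1-q_A),
\end{equation}
the same holds with $A$ and $B$ exchanged, and
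\begin{equation}\label{eq:gap}
|q_A-q_B|\le\frac{\sqrt K-1}{\sqrt K+1}.
\end{equation}
\item There is a model satisfying these hypotheses, with countably many states and a full-support common prior, in which Equations \ref{eq:odds} and \ref{eq:gap} hold with equality.
\end{enumerate}
\end{theorem}

For $w_A=w_B=w$, the right side of Equation \ref{eq:gap} is $1-2/w$. Part (ii) is proved in the Appendix.

\begin{proof}[Proof of Theorem \ref{thm:bound}(i)]
Take $\pi$ from Lemma \ref{lem:common} and let $r=\pi(E)$. The averaging system that Lemma \ref{lem:system} gives for agent $i$ has no $(w_i+1)$-cluster. In it, $h^+=(1-q_i)\mathbf 1_E$ and $h^-=q_i\mathbf 1_{\Omega\setminus E}$. Lemma \ref{lem:cover}, with $V=G$ for Alice and $V=H$ for Bob, yields
\begin{equation}
q_i(1-r)\le(w_i-1)(1-q_i)r,\qquad(1-q_i)r\le(w_i-1)q_i(1-r).
\end{equation}
If $r\in\{0,1\}$, these force $q_A=q_B=r$. Otherwise, multiply the first inequality for Alice by the second for Bob and cancel $r(1-r)$. This gives Equation \ref{eq:odds}, and the exchanged version follows by symmetry.

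For Equation \ref{eq:gap}, we may assume $d=q_A-q_B\ge0$. Let $u=q_A(1-q_B)$. Equation \ref{eq:odds} says $u\le K(u-d)$, and the arithmetic-geometric mean inequality gives $u\le(1+d)^2/4$. Hence $4d\le(1-1/K)(1+d)^2$, that is, $(1+d)^2\le K(1-d)^2$. Taking square roots and solving for $d$ completes the proof.
\end{proof}

\section{Discussion}\label{sec:6}

We settle a further question of YB, examine the other hypotheses of Theorem \ref{thm:main}, and note an application outside epistemics.
\vspace{0.1in}

\noindent\textbf{6.1 Certainty and Knowledge} Let $K_i(X)=\{x:m_i(x)\subseteq X\}$. Following YB, define the common-knowledge set $K^\infty$ by the recursion in Equation \ref{eq:rec}, with $K_i$ in place of $C_i$. Their Theorem 4 says that, on a finite space with $1$-closedness and reflection, a true event that is common certainty is common knowledge. They ask whether reflection is needed there. Neither reflection nor finiteness is.

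\begin{theorem}
Suppose both CPSs are $1$-closed and $q_A=q_B=1$. Then $C^\infty\cap E\subseteq K^\infty$.
\end{theorem}

\begin{proof}
As in YB's proof, we show that $J=C^\infty\cap E$ contains both atoms of each of its states. Let $Y=E\cap\bigcap_nB^n$. This is a union of classes, since membership in $B^n$ depends only on Bob's atom. Fix $x\in J$. Then $x\in Y$, and Alice is certain of $Y$ at $x$. By Lemma \ref{lem:classes}, $Y$ meets every class in $m_A(x)$, so $m_A(x)\subseteq Y$.

Each $y\in m_A(x)$ has $m_A(y)\subseteq Y$. At $y$, Alice is therefore certain of $E$ and of every $B^n$, which gives $y\in\bigcap_nA^n$. Thus $m_A(x)\subseteq J$, and symmetrically $m_B(x)\subseteq J$. Since $J\subseteq A^0\cap B^0$, induction shows that $J$ survives every stage of the knowledge recursion.
\end{proof}

\noindent\textbf{6.2 Consistency and Smoothness} In Theorem \ref{thm:main}, certainty consistency cannot be weakened to local consistency. Example 1 of YB is finite and locally consistent, and it exhibits common certainty of disagreement.

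Smoothness cannot be omitted either, even under reflection. Let $\Omega$ be the set of countable ordinals, with the countable and co-countable sets as events. Alice conditions on the nonempty initial segments, and $\cG_B=\{\Omega\}$. Let $p^A_\Omega=p^B_\Omega$ give probability $1$ to the co-countable sets, and let $p^A_G=\delta_0$ for every other $G\in\cG_A$. The chain rule holds because proper initial segments are countable. Alice holds the belief $\delta_0$ at every state, and her atoms form a chain. Certainty consistency holds since $p^B_\Omega(G)=1$ only for $G=\Omega$. Yet the probabilities $1$ and $0$ for $E=\{0\}$ are common certainty everywhere.

Smoothness does exclude a partition of $\Omega$ into null cells, where the chain rule places no constraint on beliefs at the cells. Our results therefore complement those of Nielsen (1984) and Brandenburger and Dekel (1987), who link posteriors to the prior by conditioning on $\sigma$-fields.
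\vspace{0.1in}

\noindent\textbf{6.3 Distributions on Ordered Sets} Siegrist (2008) asks for conditions under which a distribution on a partially ordered set is determined by the probabilities of the sets $\{y:y\ge x\}$. Lemma \ref{lem:descent} gives one. It suffices that the set be countable and have no infinite sequence of three-element antichains, each lying wholly above the preceding one. Indeed, suppose $P$ and $Q$ agree on the sets $\{y:y\ge x\}$. Let $\cM$ consist of these sets, let $\cO$ consist of all upward-closed sets, and put $\rho=P+Q$ and $h=d(P-Q)/d\rho$. By the lemma, $P$ and $Q$ agree on $\cO$. Every singleton is the difference of two nested members of $\cO$, so $P=Q$.

\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

\section*{Appendix}

Both constructions use $L_w$, $M_{n,j}$, $\pi_w$, and $E_w$ from Example \ref{ex:ladder}.

\begin{proof}[Proof of Theorem \ref{thm:exact}]
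It remains to construct disagreement from a ladder with rungs $\{R_{n,1},R_{n,2},R_{n,3}\}$. First,
\begin{equation}\label{eq:order}
R_{n',j'}\subseteq R_{n,j}\quad\text{if and only if}\quad(n',j')\in M_{n,j}.
\end{equation}
For $n'\ge n$, this follows from the definition of a ladder. For $n'<n$, the inclusion would give $R_{n',j'}\subseteq R_{n,j}\subseteq R_{n',k}$ for $k\ne j'$, contrary to incomparability.

Let $S_{n,j}=\{x:m_A(x)=R_{n,j}\}$. These sets are nonempty and disjoint. They are events, because $R_{n,j}\setminus S_{n,j}$ is the union of the atoms strictly contained in $R_{n,j}$, and so is empty or belongs to $\cG_A$. Choose $x_{n,j}\in S_{n,j}$ and put
\begin{equation}
\pi=\sum_{n,j}\pi_3(\{(n,j)\})\,\delta_{x_{n,j}},\qquad E=\bigcup_{n\text{ even}}\ \bigcup_jS_{n,j}.
\end{equation}
By Equation \ref{eq:order}, $x_{n',j'}\in R_{n,j}$ exactly when $(n',j')\in M_{n,j}$. Equation \ref{eq:half} then gives $\pi(E\mid R_{n,j})=1/2$ and $\pi(E)=2/3$.

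Fix a well-ordering of $\Omega$. For $G\in\cG_A$, define
\begin{equation}
p^A_G=\begin{cases}\pi(\,\cdot\mid G)&\text{if }\pi(G)>0,\\ \delta_{\min G}&\text{if }\pi(G)=0.\end{cases}
\end{equation}
We check the chain rule for $F\subseteq G$. If $\pi(F)>0$, it is the usual one. If $\pi(G)>0=\pi(F)$, both sides vanish. If $\pi(G)=0$, then either $\min G\in F$, in which case $p^A_F=p^A_G$, or both sides vanish. Each $p^A_G$ is a countable combination of point masses at states of $G$. Any cover of $G$ has a countable subfamily covering those states, so the CPS is smooth.

Let $\cG_B=\{\Omega\}$ and $p^B_\Omega=\pi$. This CPS is smooth and has no ladder. Certainty consistency holds everywhere with $W=\Omega$, because $\pi(G)=1$ implies $p^A_G=\pi$. For $q_A=1/2$ and $q_B=2/3$, we have $B^0=\Omega$, while $A^0$ contains the event $\bigcup_{n,j}S_{n,j}$ of $\pi$-probability $1$. Thus $C_A(B^0)=C_B(A^0)=\Omega$, the recursion is constant, and $C^\infty=A^0\ne\emptyset$.
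\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bound}(ii)]
For $w\ge3$, let $\alpha_w=\pi_w(\,\cdot\mid E_w)$ and $\beta_w=\pi_w(\,\cdot\mid L_w\setminus E_w)$. By Equation \ref{eq:half},
\begin{equation}\label{eq:lr}
\beta_w(M_{n,j})=(w-1)\,\alpha_w(M_{n,j})>0\qquad\text{for all }(n,j).
\end{equation}
Draw a bit $e$ that equals $1$ with probability $r\in(0,1)$. Given $e$, draw independent signals $s_A$ and $s_B$. Their laws are $\beta_{w_A}$ and $\alpha_{w_B}$ if $e=1$, and $\alpha_{w_A}$ and $\beta_{w_B}$ if $e=0$. An agent with $w_i=2$ instead receives a constant signal. Let $\Omega$ be the countable set of triples $(e,s_A,s_B)$ of positive probability.

If $w_i\ge3$, let $\cG_i$ consist of the nonempty unions of the events $\{s_i\in M_{n,j}\}$, which are then its atoms. Pairwise incomparable atoms have the same index $n$, so the overlap is at most $w_i$. If $w_i=2$, let $\cG_i=\{\Omega\}$. Both agents condition the joint law. The CPSs are therefore certainty consistent, and they are smooth by Lemma \ref{lem:auto}.

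Let $E=\{e=1\}$. By Equation \ref{eq:lr} and Bayes' rule, the agents' probabilities for $E$ are the same at all states, and satisfy
\begin{equation}
\frac{q_A}{1-q_A}=(w_A-1)\,\frac r{1-r},\qquad\frac{q_B}{1-q_B}=\frac1{w_B-1}\,\frac r{1-r}.
\end{equation}
So $C^\infty=\Omega$, and Equation \ref{eq:odds} is an equality. Choose $r$ so that Alice's odds are $\sqrt K$. Bob's odds are then $1/\sqrt K$, and Equation \ref{eq:gap} is an equality as well.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aumann, R. (1976), ``Agreeing to Disagree,'' \textit{Annals of Statistics}, 4, 1236--1239.
\item Bach, C., and J. Cabessa (2023), ``Lexicographic Agreeing to Disagree and Perfect Equilibrium,'' \textit{Journal of Mathematical Economics}, 109.
\item Bach, C., and A. Perea (2013), ``Agreeing to Disagree with Lexicographic Prior Beliefs,'' \textit{Mathematical Social Sciences}, 66, 129--133.
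\item Battigalli, P., and M. Siniscalchi (1999), ``Hierarchies of Conditional Beliefs and Interactive Epistemology in Dynamic Games,'' \textit{Journal of Economic Theory}, 88, 188--230.
\item Brandenburger, A., and E. Dekel (1987), ``Common Knowledge with Probability 1,'' \textit{Journal of Mathematical Economics}, 16, 237--245.
\item Geanakoplos, J. (1989), ``Game Theory without Partitions, and Applications to Speculation and Consensus,'' Cowles Foundation Discussion Paper 914.
\item Monderer, D., and D. Samet (1989), ``Approximating Common Knowledge with Common Beliefs,'' \textit{Games and Economic Behavior}, 1, 170--190.
\item Myerson, R. (1986), ``Multistage Games with Communication,'' \textit{Econometrica}, 54, 323--358.
\item Nielsen, L. (1984), ``Common Knowledge, Communication, and Convergence of Beliefs,'' \textit{Mathematical Social Sciences}, 8, 1--14.
\item Pacuit, E., and L. Yang (2025), ``Common $p$-Belief with Plausibility Measures: Extended Abstract,'' arXiv:2511.22372.
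\item Pawlowitsch, C., S. Schrott, and D. Toneian (2026), ``Delta-Epsilon-Common Knowledge and Quantitative Agreement Theorems,'' arXiv:2606.11902.
\item R\'enyi, A. (1955), ``On a New Axiomatic Theory of Probability,'' \textit{Acta Mathematica Academiae Scientiarum Hungaricae}, 6, 285--335.
\item Samet, D. (1990), ``Ignoring Ignorance and Agreeing to Disagree,'' \textit{Journal of Economic Theory}, 52, 190--207.
\item Samet, D. (1992), ``Agreeing to Disagree in Infinite Information Structures,'' \textit{International Journal of Game Theory}, 21, 213--218.
\item Siegrist, K. (2008), ``Constant Rate Distributions on Partially Ordered Sets,'' arXiv:0810.2105.
\item Tsakas, E. (2018), ``Agreeing to Disagree with Conditional Probability Systems,'' \textit{B.E. Journal of Theoretical Economics}, 18(2), 20160182.
\item Yang, E., and A. Brandenburger (2026), ``Conditional Probability Spaces and the Structure of Agreement,'' arXiv:2605.30017.
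\end{list}

\end{document}
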